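# Outage Capacity of Deterministic Identification over Fast and Block Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic identification codes of length $n$ for fast fading channels can have $n^{Rn}$ codewords. When errors are averaged over the fading, this remains true if most coefficients vanish or if the receiver has no channel side information (CSI). We determine how much of this survives under the outage criterion that Vorobyev, Deppe and Boche introduced for slow fading. We consider real fading that is i.i.d. across blocks of fixed length $T$ and has a finite logarithmic moment. With CSI the capacity is $p/2$, where $p$ is the expected fraction of nonzero coefficients. Without CSI it is still $p/2$ if the fading takes finitely many values. It drops to $\frac p2(1-\frac1T)$ if the fading is constant on each block and its law has an absolutely continuous component, however small. For Gaussian blocks with covariance of rank $Q$ and $p=1$ it is $\frac12(1-\frac QT)$. All these capacities are achieved with polynomial-time encoding. Finally, for fast fading without CSI, with a bounded density and finite variance, the optimal code size lies between $(c\log n)^n$ and $(C\log n)^n$. This scaling covers Rayleigh, Rician and Nakagami fading.

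## I. Introduction

In event-triggered communication a receiver often needs to know only whether one particular message, such as an alarm, was sent. This is the identification problem of JaJa [1] and of Ahlswede and Dueck [2]. For deterministic identification (DI), the number of identities grows exponentially in the length $n$ over finite alphabets [3], but as $n^{Rn}$ over Gaussian channels [4]. For the AWGN channel the achievable rate $R$ was raised from $1/4$ [4] to $3/8$ [5] and then to $1/2$ [6], which matches the upper bound of [7]. Correlated noise is treated in [8].

DI over fading channels was introduced in [4], and slow fading without CSI was studied in [9]. Our starting point is the work of Vorobyev, Deppe and Boche [7]. For slow fading they argued that an error averaged over the fading says little about the channel actually encountered. They therefore defined an outage capacity, which requires one set of fading states to be good for all identities.

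For fast fading they kept the averaged error, and found the rate $1/4$ to be very robust. Given a finite fourth moment, it is achievable with CSI even if most coefficients vanish, and without CSI if the mean is nonzero. The averaged rate can now be raised to $1/2$ by the results of [10].

We ask how far these fast fading theorems can be strengthened to the outage criterion. The closest earlier result that we know of is implicit in [7]. The argument for claim 2 of Theorem 6 there uses a single set of good fading vectors, at rate $1/4$, with CSI and almost surely nonzero coefficients.

### A. Our contribution

We work with block fading, which contains fast fading as the case $T=1$. Our upper bounds assume a finite logarithmic moment.

First, we find the outage capacity with CSI. It equals $p/2$. Thus the bound $1/4$ of [7] extends to the outage criterion exactly when $p\ge1/2$, and it doubles when $p=1$.

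Second, without CSI we prove a lower bound for every block distribution, in terms of the polynomial equations that the fading satisfies. We prove matching upper bounds in three cases: finitely many fading values, constant blocks whose law has an absolutely continuous component, and Gaussian blocks with no vanishing coordinate. In the second case the fast fading capacity is zero.

Third, for fast fading without CSI, with a bounded density and finite variance, we show that the logarithm of the optimal code size is $n\log\log n+O(n)$.

Our codes are tested layer by layer with linear statistics, an idea due to [5], [6]. We use about $\log n$ layers with a constant ratio between scales, so that the tests tolerate a small constant relative bias. Digits of fixed norm go back to Behrend [11], and balancing by a small family of masks to Knuth [12]. We also use deconvolution kernels [13] and the moment matching method of [14], [15].

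### B. Outline

Section II gives the definitions, and Section III states the results. Section IV constructs the codes. Section V treats channels with CSI, and Sections VI–VIII treat channels without CSI. Section IX lists open questions.

## II. Notations and definitions

We write $\log$ for the binary logarithm, $[M]=\{1,\dots,M\}$, and $\|\cdot\|$ for the Euclidean or operator norm. For vectors, $u\circ v$, $u/v$ and $\exp(u)$ are taken coordinatewise. The vector $[v]_\Delta$ is obtained by rounding each coordinate of $v/\Delta$ to a nearest integer. The letter $C$ denotes constants independent of $n$, which may change from line to line.

We use two standard facts. By Pinsker's inequality, total variation distance satisfies
$$
d_{TV}\big(N(v,\sigma^2I),N(v',\sigma^2I)\big)\le \|v-v'\|/(2\sigma). \tag{1}
$$
Counting signs and absolute values separately gives
$$
|\{w\in\mathbb Z^d:\|w\|_1\le Rd\}|\le(2e(R+1))^d. \tag{2}
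$$

### A. Fast and block fading channels

The channel is
$$
\mathbf y=\mathbf h\circ\mathbf x+\mathbf z,\qquad \|\mathbf x\|^2\le An,
$$
where $\mathbf z\sim N(0,\sigma^2I_n)$ is independent of $\mathbf h$. The block length $T$ is fixed and $n=mT$. The vector $\mathbf h$ consists of $m$ independent copies of a random vector $g\in\mathbb R^T$. We put
$$
p=\frac1T\sum_{t=1}^T\mathbb P(g_t\neq0).
$$
We speak of *constant blocks* if $g=(h,\dots,h)$ for a scalar $h$. *Fast fading* is the case $T=1$.

**Definition 1.** An $(M,n,\lambda_1,\lambda_2,\eta)$ DI code with CSI consists of codewords $\mathbf u_i$, $i\in[M]$, with $\|\mathbf u_i\|^2\le An$, and decoding regions $\mathcal D_{i,\mathbf h}\subset\mathbb R^n$. There must be a measurable set $H_0\subset\mathbb R^n$ with $\mathbb P(\mathbf h\in H_0)\ge1-\eta$ such that, for all $\mathbf h\in H_0$ and all $i\ne j$,
$$
\mathbb P_{\mathbf z}(\mathbf h\circ\mathbf u_i+\mathbf z\notin\mathcal D_{i,\mathbf h})\le\lambda_1,\qquad
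\mathbb P_{\mathbf z}(\mathbf h\circ\mathbf u_i+\mathbf z\in\mathcal D_{j,\mathbf h})\le\lambda_2 .
$$
In a code without CSI the regions $\mathcal D_i$ do not depend on $\mathbf h$.

A rate $R\ge0$ is achievable if codes with $M\ge n^{Rn}$ exist for all $\lambda_1,\lambda_2>0$ and all large $m$. The suprema of achievable rates are denoted by $C^{CSI}_{DI}(\eta)$ and $C_{DI}(\eta)$. Throughout, $0<\eta<1$.

### B. Discussion of the error criterion

For slow fading, that is, one constant block of length $n$, Definition 1 is the outage definition of [7]. The alternative is to average each error probability over $\mathbf h$. We denote the resulting capacities by $C^{CSI}_{DI\text{-}av}$ and $C_{DI\text{-}av}$.

An outage code has averaged errors at most $\lambda_1+\eta$ and $\lambda_2+\eta$. Under averaging, however, the bad fading vectors may depend on the pair $(i,j)$. Definition 1 guarantees that, with probability at least $1-\eta$, the whole code works on the realized channel.

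### C. Thick distributions

**Definition 2.** A law $\nu$ on $\mathbb R$ is *thick* if there are $\Gamma_0,C_0\ge1$ such that, for every $D\ge1$ and every real polynomial $\pi(a)=\sum_{j=0}^Dc_ja^j$,
$$
\sum_{j=0}^D|c_j|\le C_0^D\int_{0<|a|\le\Gamma_0}|\pi(a)|\,d\nu(a). \tag{3}
$$

Every law with a nonzero absolutely continuous component is thick. So are the Cantor distribution and some discrete laws of finite entropy (Lemma 2).

## III. New Results and Discussion

### A. Code construction

**Theorem 1.** Let $K$ be an odd prime and $0<\varepsilon<1$. There are $\beta>0$ and $N_0$ such that, for all $N\ge N_0$ and $L\ge1$, there is a family of at least $K^{(1-\varepsilon)NL}$ vectors
$$
s=\sum_{\ell=1}^L(2K)^{-\ell}d_\ell,\qquad d_\ell\in\Big\{-\tfrac{K-1}2,\dots,\tfrac{K-1}2\Big\}^N,
$$
with the following property. For any two distinct members $s,s'$ there is a layer $\ell$ with
$$
\|s-s'\|_\infty\le K(2K)^{-\ell},\qquad \langle d_\ell,s-s'\rangle\ge\beta N(2K)^{-\ell}. \tag{4}
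$$
Construction and encoding take time polynomial in $N$ and $L$.

All our lower bounds on capacity use this encoder, followed by repeated evaluation of one fixed map in a fixed number of real variables. Counting each evaluation as one operation, the encoding takes polynomial time.

### B. Fading with CSI

The following is known for averaged errors.

**Theorem 2** ([7, Theorems 6 and 7]). Let $T=1$ and $\mathbb Eh^4<\infty$. If $p>0$, then $1/4\le C^{CSI}_{DI\text{-}av}\le1/2$. If $\mathbb Eh\ne0$, then $C_{DI\text{-}av}\ge1/4$.

By [10], rate $1/2$ is achievable on every memoryless channel whose output laws contain a nontrivial continuous curve. Hence both capacities in Theorem 2 equal $1/2$ whenever $p>0$. Under the outage criterion the answer depends on $p$.

**Theorem 3.** If $\mathbb E\log(1+\|g\|)<\infty$, then
$$
C^{CSI}_{DI}(\eta)=p/2 .
$$
The upper bound holds for any fixed errors with $\lambda_1+\lambda_2<1$.

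**Remark 1.** The proof shows that a code of rate above $p/2$ fails for some pair of identities at every typical fading vector. So one cannot in general pass from averaged errors to one typical $\mathbf h$ that is good for all pairs. A step of this kind appears in the proof of the upper bound in [7, Theorem 6], but that bound remains true. The divergence between the laws of $(\mathbf h,\mathbf y)$ for two codewords is $\mathbb Eh^2\|\mathbf u_i-\mathbf u_j\|^2/(2\sigma^2)$, so codewords are at least a constant distance apart and sphere packing applies.

### C. Fading without CSI

**Theorem 4.** Let $\Phi:\mathbb R^T\to\mathbb R^q$ be a polynomial map with $\Phi(g)=0$ almost surely, and let $\Phi'$ be its Jacobian matrix. Then
$$
C_{DI}(\eta)\ge\frac1{2T}\,\mathbb E\operatorname{rank}\big(\Phi'(g)\operatorname{diag}(g)\big).
$$

This bound needs no moment condition. It is tight in the following cases.

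**Theorem 5.** Let $\mathbb E\log(1+\|g\|)<\infty$.

1. If $g$ takes finitely many values, then $C_{DI}(\eta)=\frac p2$.
2. If the blocks are constant and the law of $h$ is thick, then $C_{DI}(\eta)=\frac p2\left(1-\frac1T\right)$.
3. If $g$ is Gaussian with any mean and a covariance matrix of rank $Q$, and $p=1$, then $C_{DI}(\eta)=\frac12\left(1-\frac QT\right)$.

The factors $1-1/T$ and $1-Q/T$ are familiar as high-SNR pre-logs for noncoherent transmission [16], [17]. The analogy with transmission fails in general, though. Take $T=1$ and
$$
h\sim(1-\alpha)\delta_1+\alpha\,\mathrm{Unif}[1,2].
$$
Revealing whether $h=1$ is worth at most one bit, so the transmission capacity is at least $\frac{1-\alpha}2\log(1+\mathrm{SNR})-1$. The averaged DI capacity is $1/2$ for all $\alpha$. The outage DI capacity is $1/2$ for $\alpha=0$ and zero for every $\alpha>0$.

### D. The code size for fast fading without CSI

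For the usual fast fading laws, claim 2 says that $n^{Rn}$ is the wrong scale. The next theorem gives the right one.

**Theorem 6.** Let $T=1$, let $h$ have a bounded density, and let $\mathbb Eh^2<\infty$. Fix $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. There are $c,C>0$ such that, for all large $n$, the largest size $M^*$ of an $(M,n,\lambda_1,\lambda_2,\eta)$ DI code without CSI satisfies
$$
(c\log n)^n\le M^*\le(C\log n)^n .
$$

For Rayleigh, Rician, Nakagami and zero-mean Gaussian coefficients, CSI therefore raises the logarithm of the optimal size from about $n\log\log n$ to about $\frac12n\log n$. This parallels the $\log\log\mathrm{SNR}$ growth of noncoherent transmission capacity [18], with $n$ in the role of the SNR.

## IV. Proof of Theorem 1

We use the following property of concatenated codes [19]. There is $\gamma>0$ such that, for all large $N$, there is a code $\mathcal C\subset\mathbb Z_K^N$ of size at least $K^{(1-\varepsilon)N}$ and Hamming distance at least $\gamma N$, with polynomial-time construction and encoding. We represent $\mathbb Z_K$ by the integers of absolute value at most $(K-1)/2$.

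Split $[N]$ into $J=\lceil\log_KN\rceil$ intervals of length at most $2N/J$. A *mask* is a vector in $\mathbb Z_K^N$ that is constant on each interval. There are at most $KN$ masks.

An identity is a tuple $(c_1,\dots,c_L)\in\mathcal C^L$. The vector $d_\ell$ is the sequence of partial sums of $c_\ell$ plus a mask, modulo $K$. Put $v=(K^2-1)/12$ and $\kappa=2K^2N/\sqrt J=o(N)$. For $\ell=1,\dots,L$ in turn, we take the first mask for which
$$
\big|\|d_\ell\|^2-vN\big|+\sum_{j<\ell}2^{j-\ell}|\langle d_j,d_\ell\rangle|\le\kappa . \tag{5}
$$

Such a mask exists. For a uniformly random mask, the coordinates of $d_\ell$ are uniform and different intervals are independent. Hence $\|d_\ell\|^2-vN$ and each $\langle d_j,d_\ell\rangle$ are sums of $J$ independent centered variables bounded by $K^2N/J$. Each has expected absolute value at most $\kappa/2$, so the left side of (5) has expectation at most $\kappa$.

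Consider two identities, and let $\ell$ be the first index with $c_\ell\ne c'_\ell$. Their earlier digit vectors agree. Write $d=d_\ell$ and $\tau=\sum_{j>\ell}(2K)^{\ell-j}d_j$, and define $d',\tau'$ likewise. Then
$$
(2K)^\ell(s-s')=d-d'+\tau-\tau' .
$$
Since $\|\tau\|_\infty,\|\tau'\|_\infty\le1/4$, the first inequality in (4) follows. By (5), $|\langle d,\tau\rangle|$ and $|\langle d',\tau'\rangle|$ are at most $\kappa\sum_{j\ge1}K^{-j}\le\kappa$.

Except at the $J$ left endpoints of the intervals, consecutive differences of $d$ reproduce $c_\ell$ modulo $K$. So $d$ and $d'$ differ in at least $(\gamma N-J)/2$ positions. Since $d-d'$ is an integer vector, $|\langle d-d',\tau'\rangle|\le\frac14\|d-d'\|^2$. Therefore
$$
\begin{aligned}
\langle d,d-d'+\tau-\tau'\rangle
&=\tfrac12\|d-d'\|^2-\langle d-d',\tau'\rangle+\tfrac12(\|d\|^2-\|d'\|^2)+\langle d,\tau\rangle-\langle d',\tau'\rangle\\
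&\ge\tfrac14\|d-d'\|^2-3\kappa\ \ge\ \gamma N/10
\end{aligned}
$$
for large $N$. This proves (4) with $\beta=\gamma/10$. ∎

## V. Proof of Theorem 3

We begin with a statement that is also used without CSI. A *frame* is a group of $b$ consecutive blocks. It has length $B=bT$ and a fading vector $a\in\mathbb R^B$.

A *$\theta$-estimator of dimension $k$* consists of:

- a radius $r>0$ and a map $x:[-r,r]^k\to[-\sqrt A,\sqrt A]^B$;
- statistics $\Psi_s(y)\in\mathbb R^k$ for $s\in[-r,r]^k$, which may depend on $a$ only if there is CSI;
- a constant $V$ and a function $e(a)\ge0$ with $\mathbb Ee(a)<\theta$.

We require that, for all $a$ in a set of probability one, all $s,s'\in[-r,r]^k$, and $y=a\circ x(s')+z$,
$$
\|\mathbb E_z\Psi_s(y)-(s'-s)\|\le e(a)\|s'-s\|,\qquad
\mathbb E_z\|\Psi_s(y)-\mathbb E_z\Psi_s(y)\|^2\le V. \tag{6}
$$

**Proposition 1.** Let $\rho>0$. Suppose that for every $\theta>0$ there is a $\theta$-estimator with $k\ge\rho B$, where $k$ and $B$ may depend on $\theta$. Then every rate below $\rho/2$ is achievable.

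*Proof.* Fix $K$ and $\varepsilon$, take $\beta$ from Theorem 1, and fix an estimator for $\theta=\beta/(2K^2)$. Use $F=\lfloor n/B\rfloor$ frames, and send zeros in the remaining positions. Put $N=kF$, and let $L$ be the largest integer with $(2K)^{2L}\le N^{1-\varepsilon}$.

Split each vector $s$ from Theorem 1 into pieces $s^1,\dots,s^F\in[-1,1]^k$, and split $d_\ell$ in the same way. In frame $j$ send $x(rs^j)$. Let $H_0$ be the set of fading vectors whose frames $a^j$ all satisfy (6) and for which $\sum_je(a^j)\le\theta F$. This set does not depend on the identities. Its probability tends to one by the law of large numbers.

The receiver testing $s$ computes
$$
S_\ell=-\frac1r\sum_{j=1}^F\big\langle d_\ell^j,\Psi_{rs^j}(y^j)\big\rangle ,
$$
and accepts if $S_\ell\le\frac14\beta N(2K)^{-\ell}$ for all $\ell\in[L]$.

Fix $\mathbf h\in H_0$. Whichever codeword is sent, $\operatorname{Var}S_\ell\le VK^2N/r^2$. If $s$ is sent, then $\mathbb ES_\ell=0$ for all $\ell$. If $s'\ne s$ is sent, take $\ell$ from (4). By (6),
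$$
\mathbb ES_\ell\ge\langle d_\ell,s-s'\rangle-\sum_je(a^j)\,\|d^j_\ell\|\,\|s^j-s'^j\|
\ge(\beta-\theta K^2)N(2K)^{-\ell}=\tfrac12\beta N(2K)^{-\ell}.
$$
By Chebyshev's inequality, both errors are at most $C\sum_{\ell\le L}(2K)^{2\ell}/N=O(N^{-\varepsilon})$. Finally,
$$
\liminf_{n\to\infty}\frac{\log M}{n\log n}\ge\frac\rho2(1-\varepsilon)^2\frac{\log K}{\log 2K}.
$$
Taking $K$ large and $\varepsilon$ small completes the proof. ∎

### A. The lower bound

Let $0<\rho<p$ and $k=\lceil\rho B\rceil$. Let $G$ be a $B\times k$ Vandermonde matrix with distinct nodes, so that any $k$ rows are independent. For large $b$, the vector $a$ has at least $k$ nonzero entries with probability greater than $1-\theta$. Hence there is $\tau>0$ such that, with probability greater than $1-\theta$, the least singular value of $\operatorname{diag}(a)G$ is at least $\tau$.

Put $x(s)=Gs$, with $r$ small enough for the amplitude constraint. On the event just described, let $\Psi_s(y)=(\operatorname{diag}(a)G)^+y-s$ and $e(a)=0$, where $^+$ denotes the pseudoinverse. Otherwise let $\Psi_s=0$ and $e(a)=1$. Then (6) holds with $V=k\sigma^2/\tau^2$, and Proposition 1 applies.

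### B. The upper bound

**Lemma 1.** Let $\lambda_1+\lambda_2<1$ and $\Delta=\sigma(1-\lambda_1-\lambda_2)/\sqrt n$. In a code without CSI, $[\mathbf h\circ\mathbf u_i]_\Delta\ne[\mathbf h'\circ\mathbf u_j]_\Delta$ for all $\mathbf h,\mathbf h'\in H_0$ and $i\ne j$. With CSI the same holds for $\mathbf h=\mathbf h'$.

*Proof.* The decoding region of $i$ shows that the two output laws are at total variation distance at least $1-\lambda_1-\lambda_2$. By (1), their means are at distance at least $2\Delta\sqrt n$. Vectors with the same rounding are at distance at most $\Delta\sqrt n$. ∎

Fix $\varepsilon>0$. Since $\eta<1$, for large $n$ the law of large numbers gives some $\mathbf h\in H_0$ with at most $(p+\varepsilon)n$ nonzero entries and $\sum_t\log(1+|h_t|)\le Cn$.

The integer part $\lfloor\mathbf u\rfloor$ of a codeword has $1$-norm at most $(\sqrt A+1)n$. By (2) it takes at most $C^n$ values. Given $\lfloor u_t\rfloor$, the integer $[h_tu_t]_\Delta$ takes one value if $h_t=0$, and at most $|h_t|/\Delta+2$ values otherwise. Lemma 1 gives
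$$
M\le C^n\prod_{t:\,h_t\ne0}(1+|h_t|)(2+1/\Delta)\le C^n\,n^{(p+\varepsilon)n/2}.
$$
Letting $\varepsilon\to0$ proves the theorem. ∎

## VI. Proof of Theorem 4

Let $0<\rho<\frac1T\mathbb E\operatorname{rank}(\Phi'(g)\operatorname{diag}(g))$ and $\theta>0$. By Proposition 1 it suffices to construct a $\theta$-estimator without CSI of dimension $k=\lceil\rho B\rceil$. The receiver will divide by the codeword it is testing and measure how far the result is from solving $\Phi=0$.

Let $\Phi_b:\mathbb R^B\to\mathbb R^{bq}$ apply $\Phi$ to every block of a frame. Ranks add over blocks. So for large $b$, the matrix $\Phi_b'(a)\operatorname{diag}(a)$ has rank at least $k$ with probability greater than $1-\theta/4$. If a matrix has rank at least $k$, its product with Lebesgue-almost every $G\in\mathbb R^{B\times k}$ has rank $k$. By Fubini's theorem we can fix $G$ such that the polynomial matrix
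$$
J(\xi)=\Phi_b'(\xi)\operatorname{diag}(\xi)\,G,\qquad\xi\in\mathbb R^B,
$$
satisfies $\mathbb P(\operatorname{rank}J(a)<k)<\theta/4$.

We next construct an approximate left inverse of $J$. For $\tau>0$ and a smooth compactly supported $\chi:\mathbb R^B\to[0,1]$, put
$$
W_0=\chi\cdot(J^{\top}J+\tau I)^{-1}J^{\top}.
$$
The matrix $W_0J$ is symmetric with eigenvalues in $[0,1]$, so $\|W_0J-I\|\le1$. Wherever $J$ has rank $k$, this norm tends to zero as $\tau\to0$ and $\chi\to1$. By dominated convergence we can achieve $\mathbb E\|W_0(a)J(a)-I\|<\theta/4$.

Call a Schwartz function *bandlimited* if its Fourier transform has compact support. Such functions are dense in the Schwartz space, and they remain bandlimited when multiplied by polynomials. Since $J$ is polynomial, there is a real matrix $W$ with bandlimited entries and $\sup_\xi\|(W-W_0)J\|\le\theta/4$. Thus
$$
\mathbb E\|W(a)J(a)-I\|<\theta/2 . \tag{7}
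$$
The map $\psi=W\Phi_b:\mathbb R^B\to\mathbb R^k$ is bandlimited. Write $\psi(\xi)=\int e^{\mathrm i\langle\omega,\xi\rangle}\hat\psi(\omega)\,d\omega$.

Put $x(s)=\frac12\sqrt A\exp(Gs)$. For small $r$ its coordinates lie in $[\sqrt A/4,\sqrt A]$. Define
$$
\Psi_s(y)=\int\exp\Big(\mathrm i\langle\omega,y/x(s)\rangle+\frac{\sigma^2}2\|\omega/x(s)\|^2\Big)\hat\psi(\omega)\,d\omega .
$$
This statistic is real. It is bounded uniformly in $s$ and $y$ because $\hat\psi$ has compact support, which gives the variance bound in (6).

If $y=a\circ x(s')+z$ and $v=s'-s$, then $y/x(s)=a\circ\exp(Gv)+z/x(s)$. The characteristic function of the noise cancels the second term in the exponent, so
$$
\mathbb E_z\Psi_s(y)=\psi(a\circ\exp(Gv))=:\varphi_a(v).
$$
Almost surely $\Phi_b(a)=0$. Then $\varphi_a(0)=0$ and $\varphi_a'(0)=W(a)J(a)$.

The second derivatives of $\varphi_a$ are fixed linear combinations of the functions $\xi_i\partial_i\psi(\xi)$ and $\xi_i\xi_j\partial_i\partial_j\psi(\xi)$, evaluated at $\xi=a\circ\exp(Gv)$. These functions are bounded on $\mathbb R^B$. Taylor's formula therefore gives
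$$
\|\varphi_a(v)-v\|\le\big(\|W(a)J(a)-I\|+Cr\big)\|v\|,
$$
with $C$ independent of $a$ and $r$. Take the bracket as $e(a)$, and choose $r$ so that $Cr\le\theta/2$. Then $\mathbb Ee(a)<\theta$ by (7). ∎

## VII. Proof of Theorem 5

### A. The lower bounds

We apply Theorem 4 three times.

For claim 1, take a polynomial $\pi$ with simple zeros at all values taken by the coordinates of $g$, and let $\Phi(\xi)=(\pi(\xi_1),\dots,\pi(\xi_T))$. The rank is the number of nonzero coordinates of $g$.

For claim 2, let $\Phi(\xi)=(\xi_2-\xi_1,\dots,\xi_T-\xi_1)$. The rank is $T-1$ whenever $h\neq0$.

For claim 3, let $\Phi$ be an affine map of rank $T-Q$ that vanishes on the support of $g$. Since $p=1$, the matrix $\operatorname{diag}(g)$ is almost surely invertible, and the rank is $T-Q$.

### B. The upper bounds in claims 1 and 3

A code without CSI is also a code with CSI. So Theorem 3 gives the upper bound in claim 1, and in claim 3 when $Q=0$. For $Q\ge1$, some $Q$ coordinates of $g$ have a nonsingular covariance matrix, and the following proposition applies.

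**Proposition 2.** Suppose that $\mathbb E\|g\|^2<\infty$ and that some $Q\ge1$ coordinates of $g$ have a bounded joint density. If $\lambda_1+\lambda_2<1$, then for large $n$ every code without CSI satisfies
$$
M\le C^n(\log n)^{Qm}\,n^{(T-Q)m/2}.
$$

*Proof.* Let $\mathcal I\subset[n]$ collect these $Q$ coordinates from all blocks. The joint density of $(h_t)_{t\in\mathcal I}$ is at most $C^n$. By Markov's inequality there is a constant $c$ such that $H_1=H_0\cap\{\|\mathbf h\|^2\le c^2n\}$ has probability at least $(1-\eta)/2$. With $\Delta$ from Lemma 1, put
$$
q_i(w)=\mathbb P\big(\mathbf h\in H_1,\ [\mathbf h\circ\mathbf u_i]_\Delta=w\big),\qquad w\in\mathbb Z^n .
$$
By Lemma 1, for each $w$ at most one $q_i(w)$ is positive. Hence
$$
M(1-\eta)/2\le\sum_w\max_iq_i(w). \tag{8}
$$

On $H_1$ we have $\|\mathbf h\|_1\le cn$ and $\|\mathbf h\circ\mathbf u_i\|_1\le c\sqrt A\,n$. So only vectors with $\|w\|_1\le Cn^{3/2}$ contribute to (8), and
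$$
q_i(w)\le C^ne^{cn}\prod_{t\in\mathcal I}\int_{\{a:\,[au_{i,t}]_\Delta=w_t\}}e^{-|a|}\,da .
$$
Every integral is at most $2$. If $w_t\neq0$, its domain is empty or is an interval whose endpoints have ratio $(2|w_t|+1)/(2|w_t|-1)$. Since $e^{-|a|}\le1/|a|$, the integral is then at most $2/|w_t|$.

Summing over $w_t$ thus gives a factor $O(\log n)$ for each $t\in\mathcal I$. By (2), the remaining $(T-Q)m$ coordinates of $w$ take at most $(C\sqrt n)^{(T-Q)m}$ values. Substituting into (8) proves the claim. ∎

### C. Two lemmas

**Lemma 2.** A law $\nu$ is thick in each of the following cases.

1. $\nu\ge\alpha\nu_0$, where $\alpha>0$ and $\nu_0$ is a compactly supported probability measure with $\nu_0(I)\le C|I|^\gamma$ for some $\gamma>0$ and all intervals $I$.
2. $\nu$ is the law of $1+U/N$, where $\mathbb P(N=j)=2^{-j}$ for $j\ge1$ and $U$ is uniform on $\{0,\dots,N\}$.

The first case includes the Cantor distribution. It also includes every law with a nonzero absolutely continuous component: take $\nu_0$ uniform on a bounded set of positive measure on which the density is bounded below.

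*Proof.* In the first case, let $\nu_0$ be supported in $[-\Gamma_0,\Gamma_0]$. There is $C'\ge0$ such that, for all $\zeta\in\mathbb C$,
$$
\int\ln|a-\zeta|\,d\nu_0(a)\ge\ln(1+|\zeta|)-C'.
$$
For $|\zeta|\ge2\Gamma_0+1$ this follows from $|a-\zeta|\ge(1+|\zeta|)/2$. For smaller $\zeta$ it holds because $\int_0^\infty\nu_0(|a-\operatorname{Re}\zeta|<e^{-t})\,dt$ is uniformly bounded.

Factor $\pi(a)=c\prod_j(a-\zeta_j)$. By the last display and Jensen's inequality,
$$
\sum_j|c_j|\le|c|\prod_j(1+|\zeta_j|)\le e^{C'D}\exp\int\ln|\pi|\,d\nu_0\le e^{C'D}\int|\pi|\,d\nu_0 .
$$
Since $\nu_0$ has no atom at zero, (3) follows.

In the second case, interpolate $\pi$ at the points $1+j/D$, $0\le j\le D$. Each has mass at least $4^{-D}$. The absolute coefficients of the $j$-th Lagrange polynomial sum to at most $3^DD^D/(j!(D-j)!)\le(6e)^D$. This gives (3) with $\Gamma_0=2$ and $C_0=24e$. ∎

The next lemma is the standard moment matching bound; see [14], [15].

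**Lemma 3.** Let $X,X'$ take values in $[-\Lambda,\Lambda]$ and have the same first $D$ moments. Let $u\in\mathbb R^T$ be a unit vector, and let $z\sim N(0,\sigma^2I_T)$ be independent of $X$ and $X'$. Then
$$
d_{TV}(Xu+z,X'u+z)^2\le\sum_{j>D}\frac{(\Lambda/\sigma)^{2j}}{j!}.
$$

*Proof.* We may take $T=1$ and $\sigma=1$. The density of $X+z$ relative to $N(0,1)$ is $\sum_j\mathbb E X^j\,\mathrm{He}_j/j!$. The Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$. By the Cauchy–Schwarz inequality, $4d_{TV}^2\le\sum_{j>D}(\mathbb EX^j-\mathbb EX'^j)^2/j!$. ∎

### D. The upper bound in claim 2

The idea is that a slight reweighting of the fading law can hide a small change in the norm of an input block. We attach to each transmission a random label that almost determines the output law, but records most block norms only coarsely. We then show that few codewords can share a label.

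Fix $0<\varepsilon<1/2$, and let $\nu$ be the law of $h$. Choose $\Gamma\ge\Gamma_0$ with $\mathbb P(|h|>\Gamma)\le\varepsilon$ and $AT/\Gamma^2\le\varepsilon$. Let $\nu_\Gamma$ be the restriction of $\nu$ to $0<|a|\le\Gamma$. Put
$$
\delta=n^{-\varepsilon},\qquad\Delta=\frac1{\sqrt n\ln n},\qquad D=\Big\lceil\frac{5\ln n}{\ln\ln n}\Big\rceil .
$$
Then $D!=n^{5+o(1)}$, while $C^D=n^{o(1)}$ for every constant $C$. Below, $n$ is large.

**Step 1: reweighting.** Let $1-\delta\le r\le1$, and put
$$
b_j=(1-\varepsilon)(r^{-j}-1)\int a^j\,d\nu_\Gamma,\qquad0\le j\le D .
$$
We have $|b_j|\le2D\delta\Gamma^D$. Consider the functional $\sum_jc_ja^j\mapsto\sum_jc_jb_j$ on polynomials of degree at most $D$. By (3), its norm with respect to $L^1(\nu_\Gamma)$ is at most $2D\delta(C_0\Gamma)^D\le\varepsilon$.

By the Hahn–Banach theorem there is a function $f_r$ with $|f_r|\le\varepsilon$ and $\int a^jf_r\,d\nu_\Gamma=b_j$ for $0\le j\le D$. The measure $\mu_r=(1-\varepsilon+f_r)\nu_\Gamma$ then satisfies
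$$
\int(ra)^j\,d\mu_r=(1-\varepsilon)\int a^j\,d\nu_\Gamma,\qquad0\le j\le D .
$$
Let $X_r$ and $X$ have the normalized laws $\mu_r$ and $\nu_\Gamma$. Then $rX_r$ and $X$ have the same first $D$ moments. Lemma 3 with $\Lambda=\Gamma^2$ gives
$$
d_{TV}(rX_r\hat x+z,\ X\hat x+z)\le n^{-2}\qquad\text{for all }\hat x\in\mathbb R^T\text{ with }\|\hat x\|\le\Gamma . \tag{9}
$$

**Step 2: a net that is coarse in the radial direction.** Take a $(\Delta/\Gamma)$-net of the unit sphere in $\mathbb R^T$ with $O(\Delta^{1-T})$ points. Multiply it by each of the radii $\Gamma(1-\delta)^j$, $0\le j\le\delta^{-1}\ln(\Gamma/\Delta)$, and add the zero vector. The resulting set $\mathcal N$ satisfies
$$
|\mathcal N|\le n^{(T-1)/2+\varepsilon+o(1)} .
$$
For every $x$ with $\|x\|\le\Gamma$ we can fix $\hat x\in\mathcal N$ and $r\in[1-\delta,1]$ with $\|x-r\hat x\|\le\Delta$.

**Step 3: labels.** Suppose that $\mathbf u_i$ is sent. Using independent auxiliary coins, label each block, with input $x$ and coefficient $h$, as follows.

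- If $h=0$, the label is *zero*.
- If $0<|h|\le\Gamma$ and $\|x\|\le\Gamma$, then with probability $1-\varepsilon+f_r(h)$ the label is (*hidden*, $\hat x$).
- In all remaining cases the label is (*open*, $[hx]_\Delta$).

Let $w$ be the sequence of labels, and let $\mathbb P_i$ be the joint law of $\mathbf h$, $w$ and $\mathbf y$. The noise is independent of $(\mathbf h,w)$.

Define a law $\Pi_w$ on $\mathbb R^n$ with independent blocks. A zero block has the law of $z$. A block labelled (*hidden*, $\hat x$) has the law of $X\hat x+z$. A block labelled (*open*, $v$) has the law of $\Delta v+z$. Thus $\Pi_w$ depends only on $w$. We claim that, uniformly over $i$ and all $w$ with $\mathbb P_i(w)>0$,
$$
d_{TV}\big(\mathbb P_i(\mathbf y\in\cdot\mid w),\ \Pi_w\big)=o(1). \tag{10}
$$

Given $w$, the coefficients of different blocks are independent, and in a hidden block $h$ has the law of $X_r$. Replace the signal $hx$ by $hr\hat x$ in hidden blocks and by $\Delta[hx]_\Delta$ in open blocks. This moves the whole signal by at most $(\Gamma+\sqrt T)\Delta\sqrt m=o(1)$. By (1) it changes the output law by $o(1)$. Applying (9) to each hidden block now gives $\Pi_w$, at a further cost of at most $mn^{-2}$. This proves (10).

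**Step 4: counting labels.** By the power constraint, at most $\varepsilon m$ blocks of a codeword have $\|x\|>\Gamma$. Every other block is open with probability at most $3\varepsilon$. Each integer $v_t$ recorded in an open label satisfies $1+|v_t|\le n^2(1+|h_t|)$. Moreover, $\sum_t\log(1+|h_t|)\le Cn$ with probability tending to one.

Hence, with probability $1-o(1)$ uniformly in $i$, the sequence $w$ belongs to the set $\mathcal W$ defined by three conditions:

- at most $(p+\varepsilon)m$ blocks are hidden;
- at most $5\varepsilon m$ blocks are open;
- the recorded integers satisfy $\prod_t(1+|v_t|)\le n^{11\varepsilon n}$.

There are at most $3^m$ patterns of block types. Since $\sum_{v\in\mathbb Z}(1+|v|)^{-2}<3$, each pattern allows at most $3^nn^{22\varepsilon n}$ choices of the recorded integers. Therefore
$$
|\mathcal W|\le9^n\,n^{22\varepsilon n}\,|\mathcal N|^{(p+\varepsilon)m}. \tag{11}
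$$

**Step 5: few codewords share a label.** Put $c=(1-\eta)/2$ and $k_0=\lceil4/c\rceil$. An achievable rate must be achievable for all positive errors, so we may assume $\lambda_1+k_0\lambda_2\le1/2$.

For each $i$ we have $\mathbb P_i(\mathbf h\in H_0,\ w\in\mathcal W)\ge c$. So there is $w_i\in\mathcal W$ of positive probability with $\mathbb P_i(\mathbf h\in H_0\mid w_i)\ge c$.

Suppose that $k_0$ identities have the same $w_i=w$. For each of them, let $E_i$ be $\mathcal D_i$ with the decoding regions of the other $k_0-1$ identities removed. The sets $E_i$ are disjoint. For every $\mathbf h\in H_0$, the output for $\mathbf u_i$ lies in $E_i$ with probability at least $1-\lambda_1-k_0\lambda_2\ge1/2$. Thus $\mathbb P_i(\mathbf y\in E_i\mid w)\ge c/2$, and (10) gives $\Pi_w(E_i)>c/4$. These $k_0$ probabilities sum to more than one, which is impossible.

Hence $M\le k_0|\mathcal W|$, and (11) yields
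$$
C_{DI}(\eta)\le\frac{p+\varepsilon}T\Big(\frac{T-1}2+\varepsilon\Big)+22\varepsilon .
$$
Letting $\varepsilon\to0$ completes the proof. ∎

## VIII. Proof of Theorem 6

The upper bound is Proposition 2 with $T=Q=1$.

For the lower bound we use geometrically spaced amplitudes. Write $\ln^+x=\max(\ln x,0)$. Since the density is bounded, $\mathbb E\ln^+(1/h^2)<\infty$. Choose $C_1$ larger than both this expectation and $\mathbb Eh^2$. The set
$$
H_0=\Big\{\mathbf h:\ \sum_th_t^2\le C_1n,\quad\sum_t\ln^+(1/h_t^2)\le C_1n\Big\}
$$
has probability tending to one.

Let $L=\lfloor\frac15\ln n\rfloor$. At least $L^n/(nL)$ vectors $\mathbf j\in[L]^n$ have the same coordinate sum. Among them, greedily select a family with pairwise $1$-norm distances at least $5C_1n$. By (2), its size is at least
$$
\frac{L^n}{nL\,(2e(5C_1+1))^n}\ge(c\log n)^n .
$$
The codeword for $\mathbf j$ has coordinates $u_t=\sqrt A\,e^{-j_t}$, which lie between $\sqrt A\,n^{-1/5}$ and $\sqrt A$. Its receiver accepts if
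$$
S=\sum_t\frac{y_t^2-\sigma^2}{u_t^2}\le2C_1n .
$$

Fix $\mathbf h\in H_0$, and suppose that $\mathbf j'$, with codeword $\mathbf u'$, is sent. Then
$$
\mu:=\mathbb ES=\sum_th_t^2e^{2(j_t-j_t')},\qquad
\operatorname{Var}S=\sum_t\frac{2\sigma^4+4\sigma^2h_t^2u_t'^2}{u_t^4}\le C\big(n^{9/5}+n^{2/5}\mu\big).
$$
If $\mathbf j'=\mathbf j$, then $\mu\le C_1n$. By Chebyshev's inequality, the error of the first type is $O(n^{-1/5})$.

Now let $\mathbf j'\ne\mathbf j$. From $\ln^+(xy)\le\ln^+x+\ln^+y$ and $\ln^+x\le x$ we get
$$
2\max(j_t-j_t',0)\le h_t^2e^{2(j_t-j_t')}+\ln^+(1/h_t^2).
$$
Since $\mathbf j$ and $\mathbf j'$ have the same sum, the left sides add up to $\|\mathbf j-\mathbf j'\|_1\ge5C_1n$. Hence $\mu\ge4C_1n$. The error of the second type is at most
$$
\mathbb P(S\le\mu/2)\le4\operatorname{Var}S/\mu^2=O(n^{-1/5}).
$$
Both estimates are uniform over $\mathbf h\in H_0$ and over all identities. ∎

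## IX. Conclusion

Under the outage criterion, DI over fast fading depends on features of the channel that the averaged capacity ignores. Vanishing coefficients reduce the capacity in proportion to their frequency. CSI does not affect the capacity when the fading takes finitely many values, but it changes the scale of the code size for the standard continuous laws.

Several questions remain open. For constant blocks with a finite logarithmic moment, whose law has infinite support and is not thick, we prove only
$$
\frac p2\Big(1-\frac1T\Big)\le C_{DI}(\eta)\le\frac p2 .
$$
We do not know whether $(M^*)^{1/n}/\log n$ converges in Theorem 6. It would also be of interest to treat complex coefficients and stationary fading with a bandlimited Doppler spectrum.
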